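# Symmetrized Sinkhorn Can Have Infinite Mass: A Sharp Delay for the Quadratic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetrized Sinkhorn updates both Schrödinger potentials at once and then divides by the total mass. For the quadratic cost, we show that this mass can be infinite, already for planar Gaussians, and we determine for how long. Let the marginals be dissipative with rates $\alpha,\beta$, let $\lambda$ be the regularization, and put $\varepsilon=\lambda\sqrt{\alpha\beta}$. From any convex initialization of at most quadratic growth, the mass is finite from iteration $L+1$ on, where $L$ is explicit and equals $\varepsilon^{-1}\log(4/\varepsilon)+O(1)$ for small $\varepsilon$. Suitably initialized Gaussians have infinite mass at every odd iteration below $L$, and from zero potentials planar Gaussians attain $(1-o(1))L$. Under the same assumptions we prove linear convergence for every $\lambda$. For log-concave marginals with tails $e^{-|x|^p}$, $1<p<2$, the delay can be infinite at every step size in $(1/2,1]$. Sampling these examples disproves a contraction bound that had been claimed for bounded costs.

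## 1 Introduction

The static Schrödinger bridge is usually computed by the Sinkhorn algorithm, which fits the two marginals in turn. Each fitted iterate is a probability measure by construction. The paper *Symmetrized Schrödinger Bridge Matching* (Anonymous; hereafter SSBM) instead performs both projections concurrently and divides by the resulting mass $\kappa_\ell$. For bounded costs it asserts that $\kappa_\ell\le1$ and that the dual gap contracts from the first iteration. It expects these benefits to persist in general, and builds a method for the quadratic cost on them.

This paper asks how far such guarantees can reach. The first obstruction appears in the plane. Take $\lambda=1$, let $\mu=\mathcal N(0,\operatorname{diag}(10,0.1))$, and let $\nu$ be its rotation by $60^\circ$. Starting from zero potentials, $\kappa_1=\infty$ (Appendix A.3).

**Table 1:** Worst-case behavior for the quadratic cost. The step size is $\omega$, and SSBM uses $\omega=1$. Precise assumptions are in Sections 2–4.

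| Marginals | Step | Behavior |
|---|---|---|
| Dissipative | $\omega=1$ | Infinite mass as late as $L+O(1)$, never later |
| Dissipative | $0<\omega\le1$ | Linear convergence |
| Sub-Gaussian only, $\varepsilon<1$ | $\omega=1$ | Every odd iterate can have infinite mass |
| Log-concave, tails $e^{-\lvert x\rvert^p}$, $1<p<2$ | $1/2<\omega\le1$ | Every odd iterate can have infinite mass |
| Finite second moments | $0<\omega\le1/2$ | Finite mass, monotone convergence |

We make three contributions. First, for dissipative marginals and convex initializations of at most quadratic growth, we locate the worst-case delay to within three iterations. The upper bound comes from a comparison principle under dilations, which is an equality for suitable Gaussians. Second, the same principle gives linear convergence of the potentials in a weighted uniform norm for every $\lambda$. This also applies to ordinary Sinkhorn. Third, we show that the delay can be infinite under weaker tail assumptions, and that the failure persists on minibatches.

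## 2 Schrödinger Bridge Problem and Concurrent Updates

**Schrödinger bridge.** Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments, and let $c(x,y)=|x-y|^2/2$. Rescaling space by $\sqrt\lambda$ reduces the problem to $\lambda=1$, and all formulas below use these units. The bridge $\pi_*$ minimizes $H(\cdot\,|\,e^{-c}\mu\otimes\nu)$ over couplings. It has density $e^{\varphi_*\oplus\psi_*-c}$ with respect to $\mu\otimes\nu$, where $\varphi_*\in L^1(\mu)$ and $\psi_*\in L^1(\nu)$ (Nutz, 2021, Theorem 4.2).

**Concurrent updates.** Write $\Phi=|x|^2/2-\varphi$ and $\Psi=|y|^2/2-\psi$, and define
$$T_\nu\Psi(x)=\log\int e^{\langle x,y\rangle-\Psi(y)}\,\nu(dy),$$
with $T_\mu$ defined likewise. Then $\Phi_*=T_\nu\Psi_*$ and $\Psi_*=T_\mu\Phi_*$. For $\omega\in(0,1]$, the iteration and its mass are
$$\Phi_{\ell+1}=(1-\omega)\Phi_\ell+\omega T_\nu\Psi_\ell,\qquad \Psi_{\ell+1}=(1-\omega)\Psi_\ell+\omega T_\mu\Phi_\ell,\tag{1}$$
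$$Z_\ell=\iint e^{\langle x,y\rangle-\Phi_\ell(x)-\Psi_\ell(y)}\,d\mu\,d\nu.\tag{2}$$
When $Z_\ell<\infty$, let $\pi_\ell$ be the probability measure obtained by normalizing (2).

The SSBM iteration is the case $\omega=1$. Its normalization only adds constants to the potentials, so $\kappa_\ell$ is a positive multiple of $Z_\ell$. Taken literally, that algorithm stops at the first infinite mass. We let (1) continue and ask when the mass becomes finite for good.

An initialization is *admissible* if $\Phi_0,\Psi_0$ are convex and $O(1+|x|^2)$. *Zero potentials* means $\varphi_0=\psi_0=0$, which is admissible.

**Dissipative marginals.** We call $\mu=e^{-U}dx$ and $\nu=e^{-V}dy$ dissipative if $U,V\in C^1(\mathbb R^d)$ and, for some $\alpha,\beta>0$ and $b\ge0$,
$$\langle x,\nabla U(x)\rangle\ge\alpha|x|^2-b,\qquad \langle y,\nabla V(y)\rangle\ge\beta|y|^2-b.\tag{D}$$
This requires no convexity. It covers smooth strongly log-concave densities and finite mixtures of nondegenerate Gaussians. Put
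$$\varepsilon=\sqrt{\alpha\beta},\qquad \tau=\operatorname{arsinh}\frac\varepsilon2,\qquad L=\frac1{2\tau}\log\coth\frac\tau2-\frac12 .\tag{3}$$
In the original units, $\varepsilon=\lambda\sqrt{\alpha\beta}$. We have $L=1$ at $\varepsilon=1$, and $L=\varepsilon^{-1}\log(4/\varepsilon)-\frac12+o(1)$ as $\varepsilon\to0$.

## 3 Theoretical Analyses for Dissipative Marginals

For $\omega=1$, the iteration consists of two ordinary Sinkhorn runs, $\Psi_0,\Phi_1,\Psi_2,\dots$ and $\Phi_0,\Psi_1,\Phi_2,\dots$. The coupling $\pi_\ell$ takes one potential from each. Its mass
$$Z_\ell=\int e^{\Phi_{\ell+1}-\Phi_\ell}\,d\mu$$
is an exponential moment of their disagreement, which convergence of each run in entropy or in $L^2$ does not control.

**Theorem 3.1 (Sharp delay).** *Let $\omega=1$.*

*(a) Under (D), every admissible initialization has $Z_\ell<\infty$ for all $\ell\ge L+1$.*

*(b) Let $\varepsilon<1$ and $\mu=\nu=\mathcal N(0,\varepsilon^{-1}I)$, in any dimension. Some admissible initialization has $Z_0<\infty$ and $Z_\ell=\infty$ for every odd $\ell<L$.*

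*(c) As $\varepsilon\to0$, there are nondegenerate Gaussians on $\mathbb R^2$, satisfying (D) with $\alpha=\beta=\varepsilon$, for which zero potentials give $Z_\ell=\infty$ at every odd*
$$\ell\le\varepsilon^{-1}\big(\log(1/\varepsilon)-\log\log(1/\varepsilon)-O(1)\big).$$

The bound in (a) does not depend on $d$, on $b$, or on any upper bound for the Hessians. For $\varepsilon=0.01$, iteration 597 can have infinite mass, while no iteration from 600 on can.

The parity is forced when $\omega=1$ and the initial potentials are zero. In that case $\Phi_1\le\Phi_0$ and $\Psi_1\le\Psi_0$. Since $T_\mu$ and $T_\nu$ reverse order, $\Phi_{2k+1}\le\Phi_{2k}$, and so $Z_{2k}\le1$.

The upper bound rests on the following lemma. Write $\hat\Phi=\Phi+\alpha|x|^2/4$ and $\hat\Psi=\Psi+\beta|y|^2/4$.

**Lemma 3.2 (Dilation comparison).** *Assume (D). Let $\rho=\tanh u$ and $\rho_+=\tanh u_+$, where $0<u\le u_+\le u+\tau$. Let $\Psi,\Psi'$ be finite convex functions, and put $\Phi=T_\nu\Psi$ and $\Phi'=T_\nu\Psi'$. If $\hat\Psi(\rho y)\le\hat\Psi'(y)+C$ for all $y$, then*
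$$\hat\Phi'(\rho_+x)\le\hat\Phi(x)+C+(b+d)\log(1/\rho)\qquad\text{for all }x.$$
*The same holds with the marginals exchanged.*

Thus each projection moves the dilation factor a hyperbolic distance $\tau$ toward $1$. This controls the potentials at infinity. A local mixing argument then gives a quadratic-cost counterpart of the linear convergence sought in SSBM.

**Theorem 3.3 (Linear convergence).** *Assume (D), let $\omega\in(0,1]$, and take an admissible initialization. There are $M<\infty$, $\vartheta\in(0,1)$ and constants $c_\ell,c'_\ell$ such that, for all $\ell,x,y$,*
$$|\Phi_\ell-\Phi_*-c_\ell|(x)\le M\vartheta^\ell(1+|x|^2),\qquad|\Psi_\ell-\Psi_*-c'_\ell|(y)\le M\vartheta^\ell(1+|y|^2).$$
*For all large $\ell$, we have $Z_\ell<\infty$ and $H(\pi_*|\pi_\ell)=O(\vartheta^{2\ell})$.*

Taking $\omega=1$ gives the same bounds for the potentials of ordinary Sinkhorn. The constants depend on the instance, and we do not optimize them.

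## 4 Limits Beyond Dissipativity

The quadratic growth in (D) cannot be lowered, even for log-concave marginals and a damped iteration.

**Theorem 4.1 (Infinite delay).** *Let $\lambda>0$, $1<p<2$ and $1/2<\omega\le1$. Let $\mu$ have density proportional to $\exp(-|x_1|^p-x_2^4)$ on $\mathbb R^2$. Let $\nu$ be its rotation by an angle whose cosine $r$ satisfies $(1-\omega)/\omega<r<1$. From zero potentials, $Z_\ell=\infty$ for every odd $\ell$.*

The threshold $\omega=1/2$ is exact. We include the converse for completeness; its argument is of a classical kind.

**Proposition 4.2 (Half steps).** *Let $0<\omega\le1/2$, and let $\mu,\nu$ have finite second moments. From zero potentials, every $Z_\ell$ is finite, $H(\pi_*|\pi_\ell)$ is nonincreasing, and $\pi_\ell\to\pi_*$ in total variation.*

A Gaussian tail bound cannot replace (D) either.

**Proposition 4.3 (Tail bounds alone).** *Let $\omega=1$ and start from zero potentials. Suppose only that $\int e^{\alpha|x|^2/2}d\mu$ and $\int e^{\beta|y|^2/2}d\nu$ are finite. If $\varepsilon=\sqrt{\alpha\beta}>1$, every $Z_\ell$ is finite. For each $\varepsilon<1$, there is such a pair $\mu=\nu$ on $\mathbb R$, with $\alpha=\beta=\varepsilon$, for which $Z_\ell=\infty$ at every odd $\ell$.*

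On finite samples the mass is always finite. The failure then appears as a coupling concentrated on outliers.

**Corollary 4.4 (Minibatches).** *Let $\mu,\nu$ have all exponential moments, and suppose that zero potentials give $Z_\ell=\infty$ for some $\ell$. Run (1), from zero potentials, on the empirical measures of $n$ independent samples from each marginal. Almost surely, as $n\to\infty$,*
$$Z_\ell^n\to\infty,\qquad\|\pi^n_\ell-\pi^n_*\|_{\rm TV}\to1,\qquad H(\pi^n_*|\pi^n_\ell)\to\infty,$$
*while $H(\pi^n_*|\pi^n_0)$ stays bounded.*

For normalized potentials, $H(\pi_*|\pi_\ell)$ is the dual gap. Proposition 3.1 of SSBM bounds this gap by $k^\ell$ times its initial value, with $k=1-e^{-22\|c/\lambda\|_\infty}$. The corollary shows that this inequality is false on finite spaces, by an arbitrarily large factor, and that no other $k\le1$ repairs it. The assertion $\kappa_\ell\le1$ fails as well. For a fixed bounded cost, linear convergence with a prefactor remains true, by Birkhoff's theorem applied to both runs.

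## 5 Related Works

Kurras (2015) studied symmetrized proportional fitting for matrices, and SSBM extended it to bridges using the proof strategy of Carlier (2022). The interleaving of Sinkhorn iterates in a symmetric update is known from matrix scaling (Knight, 2008). Half steps are standard in practice (Knight et al., 2014; Feydy et al., 2019), and the entropy decrease in Proposition 4.2 is that of generalized iterative scaling (Darroch & Ratcliff, 1972). Our Gaussian examples use the known matrix recursion for Gaussian Sinkhorn (Janati et al., 2020). We know of no earlier study of the mass of concurrent iterates for unbounded costs.

For ordinary Sinkhorn with quadratic cost, Nutz & Wiesel (2023) prove convergence for sub-Gaussian marginals. Conforti et al. (2023) obtain linear rates under asymptotic log-concavity, in general for large $\lambda$. Chiarini et al. (2024) reach every $\lambda$ in relative entropy, under curvature and transport-inequality assumptions. Eckstein (2025) treats every $\lambda$ for tails lighter than Gaussian. Akyildiz et al. (2025) obtain weighted bounds by Lyapunov methods, which for Gaussian-type tails need large $\lambda$. Theorem 3.3 gives pointwise bounds for every $\lambda$ under (D) alone. Its last step adapts the drift and minorization argument of Harris's theorem (Hairer & Mattingly, 2011).

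## 6 Conclusion

For the quadratic cost and dissipative marginals, concurrent projection with unit step has a worst-case delay of $\varepsilon^{-1}\log(4/\varepsilon)+O(1)$ over admissible initializations. It eventually converges linearly. Without dissipativity, $1/2$ is the largest step size that guarantees finite mass from zero potentials. For zero potentials, our two bounds on the delay differ by $O(\varepsilon^{-1}\log\log(1/\varepsilon))$. All results concern exact static projections, and we make no claim about neural approximations.

## Appendix A: Proofs

Integrating (D) along a ray gives, for $0<\rho\le1$,
$$V(\rho y)\le V(y)-\tfrac\beta2(1-\rho^2)|y|^2+b\log(1/\rho).\tag{4}$$
Taking $\rho=1/|y|$ for $|y|\ge1$ shows that $\int e^{\beta'|y|^2/2}d\nu<\infty$ for every $\beta'<\beta$.

Suppose $\Psi$ is convex, or more generally has an affine minorant and is finite $\nu$-a.e. The inequality $\langle x,y\rangle\le|x|^2/(2\beta')+\beta'|y|^2/2$ then shows that $T_\nu\Psi$ is finite, smooth and convex, with
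$$-O(1+|x|)\le T_\nu\Psi(x)\le\frac{|x|^2}{2\beta'}+O(1).\tag{5}$$
The same facts hold for $\mu$. They apply to all iterates. They also apply to $\Phi_*$ and $\Psi_*$, which we define everywhere by the fixed-point equations and which have affine minorants by Jensen's inequality.

### A.1 Lemma 3.2

Adding the hypothesis to (4) gives
$$(\Psi+V)(\rho y)\le(\Psi'+V)(y)-\tfrac\beta4(1-\rho^2)|y|^2+C+b\log(1/\rho).$$
Substituting $y\mapsto\rho y$ in the integral defining $\Phi$, we obtain
$$e^{\Phi(x)}\ge e^{-C}\rho^{\,b+d}\int\exp\Big(\rho\langle x,y\rangle+\tfrac\beta4(1-\rho^2)|y|^2-\Psi'(y)\Big)\nu(dy).$$
Since $\varepsilon/2=\sinh\tau$, the arithmetic–geometric mean inequality gives
$$\tfrac\alpha4(1-\rho_+^2)|x|^2+\tfrac\beta4(1-\rho^2)|y|^2\ge\frac{\sinh\tau}{\cosh u\cosh u_+}|x||y|\ge(\rho_+-\rho)\langle x,y\rangle.$$
The last step uses $\rho_+-\rho=\sinh(u_+-u)/(\cosh u\cosh u_+)$. Hence
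$$\Phi(x)\ge\Phi'(\rho_+x)-\tfrac\alpha4(1-\rho_+^2)|x|^2-C-(b+d)\log(1/\rho),$$
which is the claim. ∎

### A.2 Theorem 3.1(a)

Put $\rho_\ell=\tanh(\ell\tau)$. We claim that for each $\ell\ge1$ there is $C_\ell<\infty$ with
$$\hat\Phi_{\ell+1}(\rho_\ell x)\le\hat\Phi_\ell(x)+C_\ell,\qquad\hat\Phi_\ell(\rho_\ell x)\le\hat\Phi_{\ell+1}(x)+C_\ell,\tag{6}$$
and likewise for $\Psi$. For $\ell=1$, this follows from (5) once $\rho_1^2(1+2/(\alpha\beta'))<1$. That holds for $\beta'$ near $\beta$, because $\rho_1^2=\varepsilon^2/(\varepsilon^2+4)$. Lemma 3.2 gives the induction step.

Fix $\ell\ge1$, and put $\rho=\rho_\ell$ and $s=2(1-\rho)/\varepsilon$. Then
$$\langle x,y\rangle\le\rho\langle x,y\rangle+\tfrac s2\max\{\alpha|x|^2,\beta|y|^2\}.$$
Therefore $Z_\ell\le I_\mu+I_\nu$, where
$$I_\mu=\int\exp\Big(\Phi_{\ell+1}(\rho x)-\Phi_\ell(x)+\tfrac{s\alpha}2|x|^2\Big)d\mu$$
and $I_\nu$ is its analogue. By (6), the exponent is at most $C_\ell+\big(s+\tfrac{1-\rho^2}2\big)\alpha|x|^2/2$. So both integrals are finite if $s<(1+\rho^2)/2$.

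With $X=e^{2\ell\tau}$, this condition reads $\varepsilon(X^2+1)>4(X+1)$, and it follows from $\varepsilon(X-1)\ge4$. Write $t=e^\tau$, so that $\varepsilon=t-1/t$. If $\ell\ge L+1$, then $\ell\ge1$ and $X\ge t(t+1)/(t-1)$. Hence
$$\varepsilon(X-1)\ge(t+1)(t+1/t)>4.\qquad∎$$

### A.3 Theorem 3.1(b) and (c)

Consider the recursion $p_{\ell+1}=2\sinh\tau'+1/p_\ell$ with $p_0>0$, and put $t=e^{\tau'}$. The quantity $\zeta_\ell=(p_\ell-t)/(p_\ell+1/t)$ is increasing in $p_\ell$ and satisfies $\zeta_{\ell+1}=-t^{-2}\zeta_\ell$. The value $p_\ell=1$ corresponds to $\zeta_\ell=-t\tanh(\tau'/2)$. Thus, for odd $\ell$,
$$p_\ell<1\iff e^{(2\ell+1)\tau'}<\zeta_0\coth(\tau'/2).\tag{7}$$

**(b)** Start from $\Phi_0=\Psi_0=\phi_0|\cdot|^2/2$. Up to constants, the iterates are $\phi_\ell|\cdot|^2/2$, and $p_\ell=\varepsilon+\phi_\ell$ obeys the recursion with $\tau'=\tau$. The mass is finite exactly when $p_\ell>1$. As $\phi_0\to\infty$, we have $\zeta_0\to1$. For large $\phi_0$, (7) therefore covers every odd $\ell<L$.

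**(c)** Take unit vectors $\xi,\eta$ with $\langle\xi,\eta\rangle=r\in(0,1)$. For $0<\sigma\le1/\varepsilon$, put
$$\Sigma_\xi=\varepsilon^{-1}\xi\xi^{\mathsf T}+\sigma(I-\xi\xi^{\mathsf T}),\qquad\mu=\mathcal N(0,\Sigma_\xi),\qquad\nu=\mathcal N(0,\Sigma_\eta).$$
These satisfy (D) with $\alpha=\beta=\varepsilon$. The reflection exchanging $\xi$ and $\eta$ exchanges $\Phi_\ell$ and $\Psi_\ell$. All iterates are quadratic, and $T_\nu$ maps a Hessian $Q\succeq0$ to $\Sigma_\eta(I+Q\Sigma_\eta)^{-1}$.

Let $\phi_\ell=\xi^{\mathsf T}\nabla^2\Phi_\ell\,\xi$. Along $(x,y)=(s\xi,s\eta)$, the logarithm of the Lebesgue density in (2) is $(r-\varepsilon-\phi_\ell)s^2$ plus a constant. So $Z_\ell=\infty$ whenever $\varepsilon+\phi_\ell<r$. In the example of Section 1, $\varepsilon=\sigma=1/10$, $r=1/2$ and $\phi_1=13/44$, which satisfies this inequality.

The Hessian recursion extends continuously to $\sigma=0$. There it gives $\phi_{\ell+1}=r^2/(\varepsilon+\phi_\ell)$ with $\phi_0=1$. Hence $p_\ell=(\varepsilon+\phi_\ell)/r$ obeys our recursion with $2\sinh\tau'=\varepsilon/r$, and
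$$\zeta_0=\frac{t-r}{t(1+rt)}\ge\frac{1-r}{2t^2}.$$
Choose $r=1-1/\log(1/\varepsilon)$. Then $1/(2\tau')=(r/\varepsilon)(1+O(\varepsilon^2))$, and
$$\log\big(\zeta_0\coth(\tau'/2)\big)\ge\log(1/\varepsilon)-\log\log(1/\varepsilon)-O(1).$$
By (7), $p_\ell<1$ for all odd $\ell$ in the stated range. These finitely many strict inequalities persist for small $\sigma>0$. ∎

### A.4 Theorem 3.3

**Barriers.** Let $w(x)=1+|x|^2$. Up to additive constants, $\hat\Phi_*$ and $\hat\Phi_0$ each lie between two positive multiples of $|x|^2$. So for some $s_0>0$,
$$\hat\Phi_*(e^{-s_0}x)-O(1)\le\hat\Phi_0(x)\le\hat\Phi_*(e^{s_0}x)+O(1),$$
and likewise for $\Psi$. Convexity and (5) give
$$\alpha|x|^2/4-O(1)\le\langle x,\nabla\hat\Phi_*(x)\rangle\le O(w).$$
We can therefore fix $K_0\ge0$, $a>0$ and $A\ge K_0+b+d$ such that
$$B_s(x)=\hat\Phi_*(e^sx)-\hat\Phi_*(x)+K_0s\quad\text{satisfies}\quad aw\le\partial_sB_s\le Aw\quad(|s|\le s_0).\tag{8}$$
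Define barriers for $\Psi$ in the same way, with the same constants and notation. Note that $B_0=0$.

Let $D=\Phi-\Phi_*$ and $E=\Psi-\Psi_*$ be the current errors. For $0<s\le s_0$, say that they are in $\mathcal S(s,C)$ if each, after adding a constant, lies between $B_{-s}-C$ and $B_s+C$. Adding these constants changes later iterates only by constants. The initial errors are in $\mathcal S(s_0,C)$ for some $C>0$.

The next error is $(1-\omega)D+\omega\tilde D$, where
$$\tilde D(x)=\log\int e^{-E(y)}P(x,dy),\qquad P(x,dy)=e^{\langle x,y\rangle-\Phi_*(x)-\Psi_*(y)}\nu(dy).$$
We treat this error. The other is symmetric.

**Step 1: contraction at infinity.** Put $\rho=e^{-s}=\tanh u$. The bounds on $E$ say that
$$\hat\Psi(\rho y)\le\hat\Psi_*(y)+C+K_0s,\qquad\hat\Psi_*(\rho y)\le\hat\Psi(y)+C+K_0s.$$
Let $\theta=e^{-2\tau}$. Since $\log\coth u=2\operatorname{artanh}(e^{-2u})$, convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\log\coth(u+\tau)\le\theta s$. So Lemma 3.2 applies with $\rho_+=e^{-\theta s}$, and yields
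$$B_{-\theta s}-C-As\le\tilde D\le B_{\theta s}+C+As.$$
With $\gamma=(1-\theta)a$, (8) turns this into
$$B_{-s}-C-As+\gamma sw\le\tilde D\le B_s+C+As-\gamma sw.\tag{9}$$
Average with the bounds on $D$ and use (8) again. The next errors are in $\mathcal S(\theta_1s,\,C+As)$, where $\theta_1=1-\omega\gamma/A$. Summing a geometric series, we find a fixed $C_0$ such that the $\ell$-th errors are in $\mathcal S(\theta_1^\ell s_0,C_0)$.

**Step 2: contraction on a ball.** We find $K$ and $\theta_2<1$ such that, whenever $Ks\le C_0$, one iteration maps $\mathcal S(s,Ks)$ into $\mathcal S(\theta_2s,K\theta_2s)$.

Put $C=Ks$ and $J=A+2$, and fix $R$ with $\gamma(1+R^2)/2\ge A+J$. By (9), both
$$\tilde D\le B_s+C-Js-\gamma sw/2\quad\text{and}\quad\tilde D\ge B_{-s}-C+Js+\gamma sw/2\tag{10}$$
hold for $|x|>R$. We show that one of them also holds for $|x|\le R$.

One of the sets $\{|y|\le1,\ E\ge0\}$ and $\{|y|\le1,\ E\le0\}$ carries at least half the $\nu$-mass of the unit ball. Call it $S$. There are $\delta,\sigma_0,A_1>0$, independent of $K$, $s$ and $E$, such that for $|x|\le R$ and $0\le\sigma\le\sigma_0$,
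$$P(x,S)\ge\delta,\qquad\int w\,P(x,dy)\le A_1,\qquad\int e^{\sigma w}P(x,dy)\le1+A_1\sigma.$$
Take $K$ large enough that $C_0/K\le\min\{s_0,\sigma_0/A\}$. Recall that $|E|\le C+Asw$.

- If $E\ge0$ on $S$, then $e^{-E}\le e^{C+Asw}-(e^C-1)\mathbf 1_S$. So, for $|x|\le R$,
$$\tilde D\le C+A_1As-\delta(1-e^{-C})\le C-(\delta e^{-C_0}K-A_1A)s.$$
- If $E\le0$ on $S$, then $E\le C+Asw-C\mathbf 1_S$. By Jensen's inequality, for $|x|\le R$,
$$\tilde D\ge-C+(\delta K-A_1A)s.$$

Enlarge $K$ so that $\delta e^{-C_0}K-A_1A\ge J+\gamma(1+R^2)/2$. Since $B_{-s}\le0\le B_s$, one inequality of (10) now holds everywhere. By (9), the other holds everywhere with $J$ replaced by $-A$. After shifting $\tilde D$ by $\pm(A+1)s$, both hold with $J$ replaced by $1$.

Averaging with $D$ puts the next errors in $\mathcal S\big((1-\omega\gamma/(2A))s,\ (K-\omega)s\big)$. So we may take $\theta_2=\max\{1-\omega\gamma/(2A),\,1-\omega/K\}$.

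**Conclusion.** By Step 1, the errors eventually lie in $\mathcal S(C_0/K,C_0)$. Step 2 and (8) then give the pointwise bounds with $\vartheta=\theta_2$.

Let $h$ be minus the direct sum of the two shifted errors, and let $W=w\oplus w$. Then $|h|\le\sigma W$ with $\sigma=M\vartheta^\ell$, and $\pi_\ell\propto e^h\pi_*$. The marginals are sub-Gaussian, so for small $\sigma$ the mass is finite and
$$H(\pi_*|\pi_\ell)=\log\int e^hd\pi_*-\int h\,d\pi_*\le\int(e^h-1-h)\,d\pi_*\le\sigma^2\int W^2e^{\sigma W}d\pi_*=O(\sigma^2).\qquad∎$$

### A.5 Theorem 4.1

Let $\xi,\eta$ be the long axes of $\mu,\nu$, so that $\langle\xi,\eta\rangle=r$. In the coordinates $y=s\eta+t\eta^\perp$, after rescaling, $V=a_1|s|^p+a_2t^4+\text{const}$ with $a_1,a_2>0$. As in A.3, a reflection exchanges $\Phi_\ell$ and $\Psi_\ell$.

Suppose $\Psi$ is locally bounded and $\Psi(y)=\frac12y^{\mathsf T}Qy+o(|y|^2)$, with $\phi=\eta^{\mathsf T}Q\eta>0$. We claim that
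$$T_\nu\Psi(x)=\frac{\langle x,\eta\rangle^2}{2\phi}+o(|x|^2).\tag{11}$$
For the lower bound, integrate over the unit disc centered at $\langle x,\eta\rangle\eta/\phi$, on which $V=o(|x|^2)$. For the upper bound, fix $\delta\in(0,\phi)$. The quartic term gives
$$\Psi+V\ge(\phi-\delta)s^2/2+t^2/(2\delta)-O_\delta(1).$$
Evaluating the Gaussian integral and letting $\delta\to0$ proves (11).

By induction, $\Phi_\ell=\frac12x^{\mathsf T}Q_\ell x+o(|x|^2)$. The numbers $v_\ell=\xi^{\mathsf T}Q_\ell\xi/r$ satisfy $v_0=1/r$ and
$$v_{\ell+1}=(1-\omega)v_\ell+\frac\omega{v_\ell},\qquad v_{\ell+1}-1=(v_\ell-1)\frac{(1-\omega)v_\ell-\omega}{v_\ell}.$$
Suppose $v_\ell>1$ and $(1-\omega)v_\ell<\omega$, as holds at $\ell=0$. Then $1/v_\ell\le v_{\ell+1}<1$, and consequently $1<v_{\ell+2}\le1/v_{\ell+1}\le v_\ell$. Hence $v_\ell<1$ for every odd $\ell$.

On the unit ball around $(s\xi,s\eta)$, the logarithm of the Lebesgue density in (2) is $r(1-v_\ell)s^2+o(s^2)$. This tends to infinity with $s$, so $Z_\ell=\infty$. ∎

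### A.6 Proposition 4.2

We have $Z_0\le1$ and $H(\pi_*|\pi_0)<\infty$. Suppose $\pi_\ell$ exists with $H(\pi_*|\pi_\ell)<\infty$. Let $\mu_\ell,\nu_\ell$ be its marginals, and put $a=d\mu_\ell/d\mu$ and $a'=d\nu_\ell/d\nu$. Then $\pi_{\ell+1}\propto(aa')^{-\omega}\pi_\ell$. Since $2\omega\le1$, Hölder's inequality gives
$$\int(aa')^{-\omega}d\pi_\ell\le\Big(\int\frac{d\pi_\ell}a\Big)^{\omega}\Big(\int\frac{d\pi_\ell}{a'}\Big)^{\omega}=1.$$
So $\pi_{\ell+1}$ exists, and
$$H(\pi_*|\pi_{\ell+1})\le H(\pi_*|\pi_\ell)-\omega H(\mu|\mu_\ell)-\omega H(\nu|\nu_\ell).$$
Summing and applying Pinsker's inequality shows that $e_\ell=\|\mu_\ell-\mu\|_{\rm TV}+\|\nu_\ell-\nu\|_{\rm TV}\to0$.

Write $\pi_\ell=e^{f\oplus g}\pi_*$, with $0$ a median of $f$. For any $t$, the function $\chi=\mathbf 1_{\{f(x)>t\}}-\mathbf 1_{\{-g(y)>t\}}$ has the sign of $f\oplus g$ wherever it is nonzero. Therefore
$$\int|\chi|\,|e^{f\oplus g}-1|\,d\pi_*=\int\chi\,d(\pi_\ell-\pi_*)\le e_\ell.$$
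Fix $\delta>0$, and take $t=0$ and $t=-\delta$. The rectangles $\{f\le0\}\times\{g<-\delta\}$ and $\{f\ge0\}\times\{g\ge\delta\}$ then have $\pi_*$-measure at most $e_\ell/(1-e^{-\delta})$.

Since $\mu\otimes\nu\ll\pi_*$, their product measures also tend to zero. Their first factors have mass at least $1/2$, so $g\to0$ in probability. The medians of $g$ then tend to zero, and the symmetric argument gives $f\to0$ in probability. Scheffé's lemma completes the proof. ∎

### A.7 Proposition 4.3

The iterates have affine minorants, and $\langle x,y\rangle\le(\alpha|x|^2+\beta|y|^2)/(2\varepsilon)$. This proves finiteness for $\varepsilon>1$.

For $\varepsilon<1$, choose $\gamma\in(\varepsilon,1)$ and let $x_k=k!$. Take $\mu=\nu\propto\sum_{k\ge1}e^{-\gamma x_k^2/2}\delta_{x_k}$, so that $\Phi_\ell=\Psi_\ell$. We claim that
$$\Phi_\ell(x_k)=q_\ell x_k^2/2+O_\ell(1),$$
where $q_\ell=1$ for even $\ell$ and $q_\ell=1-\gamma$ for odd $\ell$.

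This holds at $\ell=0$. If it holds at $\ell$, then up to bounded factors
$$e^{\Phi_{\ell+1}(x_k)}\asymp\sum_j\exp\big(x_kx_j-(q_\ell+\gamma)x_j^2/2\big).$$
The term $j=k$ equals $e^{q_{\ell+1}x_k^2/2}$. The terms $j<k$ total at most $ke^{x_k^2/k}$. For $k\ge3$, the terms $j>k$ total at most $\sum_je^{-x_j^2/4}$. Since $q_{\ell+1}>0$, the diagonal term dominates, which proves the claim.

For odd $\ell$ we have $q_\ell+\gamma=1$. Each pair $(x_k,x_k)$ thus contributes $e^{O_\ell(1)}$ to $Z_\ell$, and the sum diverges. ∎

### A.8 Corollary 4.4

Almost surely, the empirical measures converge weakly and $\sup_n\int e^{k|x|}d(\mu^n+\nu^n)<\infty$ for every integer $k$.

We show by induction on $j$ that $\Phi_j^n\to\Phi_j$ and $\Psi_j^n\to\Psi_j$ locally uniformly. Convex functions that converge locally uniformly have a common lower bound $-O(1+|y|)$. The integrands defining $T_{\nu^n}\Psi_j^n(x)$ are therefore uniformly integrable, and these functions converge pointwise. By convexity the convergence is locally uniform. The same holds for $T_{\mu^n}\Phi^n_j$.

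Testing against compactly supported continuous functions gives $\liminf_nZ_\ell^n\ge Z_\ell=\infty$. The unnormalized mass of each compact set stays bounded, so $\pi_\ell^n$ gives each compact set vanishing probability. The couplings $\pi_*^n$ are tight because their marginals are. This proves the limits in total variation and, by data processing, in relative entropy.

Finally, by optimality of $\pi^n_*$,
$$H(\pi_*^n|\pi_0^n)\le H(\mu^n\otimes\nu^n|\pi_0^n)\le\iint c\,d\mu^n d\nu^n,$$
which is bounded. ∎
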